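# Between PAC and Agnostic Learning: What an Assumption on the Target Is Worth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Kearns, Schapire and Sellie, a learner may assume that the target lies in a class $\mathcal F$, and must do nearly as well as the best member of a touchstone class $\mathcal T$. It can do so by learning $\mathcal F$ outright, or by discarding the assumption and learning $\mathcal T$ agnostically. We ask whether it can ever do substantially better than both. For boolean classes that admit irrelevant variables, we prove that it cannot: the circuit size needed to learn $\mathcal T$ assuming $\mathcal F$ is, up to polynomials, the smaller of the sizes needed for these two problems. No complexity assumption is used, and there is a corresponding equivalence for uniform algorithms. The same law holds for probabilistic concepts under the quadratic loss. Under a standard pseudorandomness assumption it fails for probabilistic concepts under the prediction loss, where hidden variables provide an intermediate case.

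**Keywords:** agnostic learning, PAC learning, touchstone class, comparative learning, hidden variables

## 1. Introduction

Kearns, Schapire and Sellie (1994) sought efficient learning under weak assumptions on the target function. To this end they separated the class $\mathcal F$ that is assumed to contain the target from the *touchstone class* $\mathcal T$ against which the hypothesis is judged. Having found strong evidence that learning is hard when nothing is assumed, they proposed keeping some assumption, though less than the PAC model requires.

The proposal is attractive. Suppose we know that the target is a small circuit of depth three, and we want a rule as accurate as the best halfspace. We do not expect to learn such circuits efficiently, nor to learn halfspaces agnostically. But our task is a relaxation of both problems, and might be much easier than either. In this paper we ask whether that ever happens. *Can an assumption that is too weak to make the target learnable still make it easier to compete with a touchstone?*

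For boolean targets the answer is no. Write $C(\mathcal T\mid\mathcal F)$ for the cost of learning $\mathcal T$ assuming $\mathcal F$, and ALL for the class of all functions. Our main theorem states that, up to polynomials,

$$C(\mathcal T\mid\mathcal F)\;\approx\;\min\{\,C(\mathrm{ALL}\mid\mathcal F),\;C(\mathcal T\mid\mathrm{ALL})\,\}.$$

The only requirement is that the classes be closed under adding irrelevant variables. The law holds at every level of complexity, and it extends to probabilistic targets under the quadratic loss. For probabilistic targets under the prediction loss, we give an efficient algorithm that makes essential use of both classes.

The closest earlier work is that of Hu and Peale (2023), who study the two-class problem under the name *comparative learning*. They characterize its sample complexity by the largest set that both classes shatter. They also show that it can be far below both trivial bounds if the two classes are complex on disjoint parts of the domain. Their characterization does not address computation. Classes such as those above need only polynomially many examples, and their difficulty is not witnessed by a shattered set. We know of no earlier computational characterization.

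Several of our tools are borrowed. Vadhan (2017) and Kothari and Livni (2018) use the hybrid argument of Yao (1982) to turn a distinguisher into a learner, for a single class in the PAC and agnostic models respectively. Our boosting procedure is a version of those of Mansour and McAllester (2002) and Kalai (2004). Its use against a touchstone class follows Gopalan, Kalai, Reingold, Sharan and Wieder (2022). Our use of advice is in the spirit of Ko's (1983) theorem on selective sets. The new step is a way of joining an arbitrary agnostic problem to an unrelated problem with a target in $\mathcal F$, so that any progress on the joined problem is progress on one of the two.

The paper is organized as follows. Section 2 gives the definitions, and Section 3 relates learning to the detection of covariance. Section 4 proves the main theorem and its uniform counterpart. Section 5 treats hidden variables, and Section 6 lists some open problems.

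## 2. Definitions and models

### 2.1. Classes and losses

Let $X_n=\{0,1\}^n$. An *observation* is a pair $(x,y)\in X_n\times\{0,1\}$, and a *p-concept* is a function $f:X_n\to[0,1]$. A distribution $A$ on observations is *governed* by $f$ if $\Pr[y=1\mid x]=f(x)$ on its support. The distribution of $x$ is always arbitrary. For a set $c\subseteq X_n$ of positive probability, $A|c$ denotes $A$ conditioned on $x\in c$. It is governed by the same p-concept.

A class $\mathcal G=\bigcup_n\mathcal G_n$ *admits irrelevant variables* if, for each $g\in\mathcal G_n$, the functions $(x,z)\mapsto g(x)$ and $(x,z)\mapsto g(z)$ belong to $\mathcal G_{2n}$. Conjunctions, halfspaces and parities have this property. So do juntas, decision trees, DNF formulas and circuits under any nondecreasing size bound.

The *prediction loss* of a boolean $h$ is $\Pr[h(x)\ne y]$. The *quadratic loss* of $h:X_n\to[0,1]$ is $\mathbf E[(h(x)-y)^2]$. The infimum of the loss over $\mathcal T_n$ is denoted $opt(\mathcal T)$. In Sections 3 and 4, both $\mathcal F$ and $\mathcal T$ admit irrelevant variables, and we work in one of two settings.

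* In the *prediction setting*, both classes are boolean and we use the prediction loss.
* In the *quadratic setting*, both classes consist of p-concepts and we use the quadratic loss. Here we require that $\mathcal T_n$ contain, along with $t$, every p-concept of the form $a+bt$ with $b\ge0$. An example is the class of p-concepts taking one value on a halfspace and another value off it.

We write $\mathrm{cov}_A(h)$ for the covariance of $h(x)$ and $y$ under $A$. It is at most $1/4$ in absolute value when $h$ has range in $[0,1]$. If $f$ governs $A$, then $\mathrm{cov}_A(f)=\mathrm{Var}_A(f)$. With $\mu=\mathbf E[y]$, the two losses satisfy

$$\Pr[h\ne y]=(1-\mu)\mathbf E[h]+\mu(1-\mathbf E[h])-2\,\mathrm{cov}_A(h)\ \ge\ \min(\mu,1-\mu)-2\,\mathrm{cov}_A(h),\tag{1}$$

$$\mathbf E[(h-y)^2]\ \ge\ \mathrm{Var}(h-y)\ \ge\ \mu(1-\mu)-2\,\mathrm{cov}_A(h).\tag{2}$$

In each case the first term on the right is the loss of the best constant.

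### 2.2. The cost of learning

A *learner* is a randomized circuit that reads independent observations and outputs a circuit $h$.[1] Its size counts its inputs, coins and outputs, and is taken to be at least $n$. It *learns $\mathcal T$ assuming $\mathcal F$ to accuracy $\epsilon$* if, on every distribution governed by a member of $\mathcal F_n$, the loss of $h$ is at most $opt(\mathcal T)+\epsilon$ with probability at least $2/3$. The confidence can be raised by repeating and testing. We let

$$C(\mathcal T\mid\mathcal F;n,\epsilon)$$

be the least size of such a learner.

As an assumption, ALL denotes all p-concepts. As a touchstone class, it denotes all functions to which the loss applies. Thus $C(\mathcal T\mid\mathrm{ALL})$ is the cost of agnostic learning. The quantity $C(\mathrm{ALL}\mid\mathcal F)$ is the cost of approaching the Bayes optimal loss, which for boolean $\mathcal F$ is ordinary PAC learning.

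We reserve the word *efficiently* for a single algorithm running in time polynomial in $n$ and $1/\epsilon$.

## 3. Learning and the detection of covariance

We first reduce all three learning problems to a common task. A *detector* is a randomized procedure $W$ that reads observations and outputs a boolean circuit $h$. Its *gain* on $A$ is

$$\mathrm{gain}(W,A)=\mathbf E[\mathrm{cov}_A(h)^2]\in[0,1/16].$$

The arguments in this section are variants of known ones, and all of its constructions are uniform.

### 3.1. From learners to detectors

LEMMA 1 *Suppose a learner of size $s$ learns $\mathcal T$ assuming $\mathcal F$ to accuracy $\gamma^2/2$. Then there is a detector of size $\mathrm{poly}(s/\gamma)$ whose gain is at least $\gamma^4/32$ on every $A$ that is governed by a member of $\mathcal F_n$ and has $\mathrm{cov}_A(t)\ge\gamma$ for some $t\in\mathcal T_n$.*

**Proof:** Let $b=\mathrm{cov}_A(t)$ and $\mu=\mathbf E[y]$. Since $b=\mathbf E[(t-\mathbf E t)y]=\mathbf E[(\mathbf E t-t)(1-y)]$, we have $\gamma\le b\le\min(\mu,1-\mu)$.

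In the quadratic setting, it follows that $\mu+b(t-\mathbf E t)$ is a p-concept, and so belongs to $\mathcal T_n$. Its loss is
$$\mu(1-\mu)-2b^2+b^2\,\mathrm{Var}(t)\le\mu(1-\mu)-\gamma^2.$$
By (2), the learner finds $h$ with $\mathrm{cov}_A(h)\ge\gamma^2/4$ with probability at least $2/3$. We output the indicator of $h(x)>\theta$ for uniform $\theta\in[0,1)$. Its covariance, averaged over $\theta$, is that of $h$. By Jensen's inequality the gain is at least $(2/3)\gamma^4/16$.

In the prediction setting, let $A'$ be the equal mixture of $A$ given $y=0$ and $A$ given $y=1$. Because the target is boolean, it also governs $A'$. With probability at least $3/4$, a sample of size $O(s/\gamma)$ contains $s$ observations of each label, and then we can run the learner on $A'$. Otherwise we output a constant. The loss of any $h$ on $A'$ is
$$\frac12-\frac{\mathrm{cov}_A(h)}{2\mu(1-\mu)}.$$
A successful run therefore has $\mathrm{cov}_A(h)\ge\gamma/2$, and the gain is at least $\gamma^2/8$. □

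### 3.2. From detectors to learners

The following *splitting procedure* maintains a partition of $X_n$ into cells, starting from the trivial partition $\Pi_1$. It has a parameter $\tau\le1/2$, with $1/\tau$ an integer. In round $r$ it uses a detector $W_r$, which may depend on the earlier rounds. Each $W_r$ reads at most $s$ observations and outputs a circuit of size at most $s$. Let $m=4s/\tau^3$. For $r=1,\dots,1/\tau$:

1. Draw $m$ observations. For each cell of $\Pi_r$ receiving at least $s$ of them, run $W_r$ on the first $s$ and split the cell according to the output. Call the result $\Pi'_r$.
2. Draw $m$ new observations and compute the average label in each cell of $\Pi'_r$, using zero for a cell that receives none. Round down to a multiple of $\tau$, and merge cells with equal values to obtain $\Pi_{r+1}$.

The procedure returns $\Pi_r$ for a uniformly random round $r$. Each $\Pi_r$ has at most $2/\tau$ cells, and each round adds $\mathrm{poly}(s/\tau)$ gates to a circuit computing the cell of $x$.

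LEMMA 2 *For every $A$, the returned partition satisfies*
$$\mathbf E\Big[\sum_{c\in\Pi_r}\Pr[c]\,\mathrm{gain}(W_r,A|c)\Big]\le\tau.$$

**Proof:** Let $\mu_c$ be the mean label in $c$, and let $\Psi(\Pi)=\sum_{c\in\Pi}\Pr[c]\mu_c(1-\mu_c)\in[0,1/4]$. This is the least quadratic loss of a function that is constant on the cells of $\Pi$.

If $N_c$ of $m$ observations fall in $c$, then $\Pr[c]\,\mathbf E[1/(N_c+1)]\le1/m$. Given $N_c$, the average label $\hat\mu_c$ has mean squared error at most $1/(N_c+1)$. Hence, for any partition $\Pi$,

$$\sum_c\Pr[c]\Pr[N_c<s]\le\frac{s|\Pi|}{m},\qquad \sum_c\Pr[c]\,\mathbf E[(\hat\mu_c-\mu_c)^2]\le\frac{|\Pi|}{m}.\tag{3}$$

Let $G_r$ be the expectation in the lemma for a fixed round $r$. A nontrivial split of $c$ by $h$ lowers $\Psi$ by
$$\Pr[c]\,\frac{\mathrm{cov}_{A|c}(h)^2}{\mathrm{Var}_{A|c}(h)}\ \ge\ 4\Pr[c]\,\mathrm{cov}_{A|c}(h)^2.$$
By (3), step 1 therefore lowers $\Psi$ by at least $4G_r-\tau^2$ in expectation.

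Also by (3), the rounded averages in step 2 have mean squared error at most $2\tau^2+2\tau^2$. They form a function that is constant on the cells of $\Pi_{r+1}$ and has expected loss at most $\Psi(\Pi'_r)+4\tau^2$. Thus
$$4G_r\le\mathbf E[\Psi(\Pi_r)-\Psi(\Pi_{r+1})]+5\tau^2.$$
Averaging over $r$ bounds the mean of $G_r$ by $\tau/16+5\tau^2/4\le\tau$. □

Given $\epsilon$ and a set $\mathcal G$ of touchstones, call a distribution $A$ *live for $\mathcal G$* if $\mathrm{cov}_A(t)\ge\epsilon/4$ for some $t\in\mathcal G$. Call a cell $c$ live if $A|c$ is live.

LEMMA 3 *The following hold for either loss.*

*(a) If the live cells of $\Pi$ have total probability at most $\epsilon/2$, then $O(|\Pi|/\epsilon^2)$ observations yield, with probability at least $0.99$, a hypothesis with loss at most $opt(\mathcal G)+\epsilon$.*

*(b) A detector of size $s$ yields a learner of size $\mathrm{poly}(s/(g\epsilon))$ that attains loss $opt(\mathcal G)+\epsilon$ with probability at least $2/3$ on every $A$ for which the detector has gain at least $g$ on all live $A|c$.*

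**Proof:** For (a), every $t\in\mathcal G$ has $\sum_c\Pr[c]\,\mathrm{cov}_{A|c}(t)\le\epsilon/4+\epsilon/8$. Applying (1) or (2) in each cell, we see that the best function constant on cells has loss at most $opt(\mathcal G)+3\epsilon/4$. By (3) and Markov's inequality, with probability at least $0.99$ we can estimate the $\mu_c$ so that
$$e=\sum_c\Pr[c](\hat\mu_c-\mu_c)^2\le\epsilon^2/64.$$
Predicting $\hat\mu_c$ adds $e$ to the quadratic loss. Rounding it to 0 or 1 adds at most $2\sqrt e\le\epsilon/4$ to the prediction loss.

For (b), run the splitting procedure with $1/\tau=\lceil20/(g\epsilon)\rceil$. By Lemma 2, the live cells have expected probability at most $\epsilon/20$. So (a) applies with probability at least $0.9$. □

## 4. The absence of a middle ground

### 4.1. Joining two learning problems

Fix $n$ and $\epsilon$, and suppose we have a learner of size $s$ for $\mathcal T$ assuming $\mathcal F$ on $2n$ variables, with accuracy $\epsilon^4/512$. Let $W$ be the detector given by Lemma 1 with $\gamma=\epsilon^2/16$. Let $m$ now be the number of observations that $W$ reads, and put

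$$g=\gamma^4/32,\qquad M=m+4,\qquad g^*=\Big(\frac{g}{4M}\Big)^2.$$

A *$\mathcal T$-problem* is any distribution $A$ that is live for $\mathcal T_n$. An *$\mathcal F$-problem* is a distribution $B$ governed by some $f\in\mathcal F_n$ with $\mathrm{Var}_B(f)\ge\epsilon/4$.

The idea is to attach to each instance $x$ from $A$ an observation from $B$, chosen with a bias that depends on the label of $x$. The result is governed by $f$, yet a touchstone reading only $x$ predicts its label, so $W$ must find something. If $W$ still succeeds when the bias is removed, it has made progress on $B$. If not, it has noticed the bias, which is progress on $A$.

LEMMA 4 *There are detectors $U_\xi$ and $V_\zeta$ of size $\mathrm{poly}(s/\epsilon)$, taking auxiliary strings $\xi$ and $\zeta$, such that for every $\mathcal T$-problem $A$ and every $\mathcal F$-problem $B$,*

$$\mathbf E_\xi[\mathrm{gain}(U_\xi,B)]+\mathbf E_\zeta[\mathrm{gain}(V_\zeta,A)]\ \ge\ g^*.\tag{4}$$

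*Here the distribution of $\xi$ depends only on $A$, and that of $\zeta$ depends only on $B$.*

**Proof:** We form a *signed instance* $(x,\sigma)$ from two observations $(x,b)$ and $(x',b')$ of $A$. We let $\sigma=b-b'$ if the labels differ, and let $\sigma$ be a random sign otherwise. Then $\mathbf E[\sigma]=0$, and for every function $u$,

$$\mathbf E[\sigma u(x)]=\mathrm{cov}_A(u).\tag{5}$$

Let $\mu$ be the mean label under $B$. For $\sigma=\pm1$, let $B^\sigma$ be the distribution of $(z,y)$ with density $1+\sigma(f(z)-\mu)$ relative to $B$. This density is nonnegative, has mean one, and does not involve $y$. So $B^+$ and $B^-$ are both governed by $f$. Their average is $B$, and the mean label under $B^\sigma$ is $\mu+\sigma\mathrm{Var}_B(f)$.

We define two distributions on observations $((x,z),y)$ over $X_{2n}$.

* Under $J$, draw a signed instance $(x,\sigma)$, and then draw $(z,y)$ from $B^\sigma$.
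* Under $I$, do the same with an independent random sign in place of $\sigma$. Thus $(z,y)$ has distribution $B$ and is independent of $x$.

The distribution $J$ is governed by $(x,z)\mapsto f(z)$, which is in $\mathcal F_{2n}$, and its mean label is $\mu$. Choose $t\in\mathcal T_n$ with $\mathrm{cov}_A(t)\ge\epsilon/4$. By (5), the touchstone $(x,z)\mapsto t(x)$ has covariance
$$\mathbf E[t(x)\,\sigma\,\mathrm{Var}_B(f)]=\mathrm{cov}_A(t)\,\mathrm{Var}_B(f)\ge\gamma$$
under $J$. Therefore $\mathrm{gain}(W,J)\ge g$.

*The detector $U$.* The string $\xi$ consists of independent instances $x_0,\dots,x_m$ from $A$. The detector $U_\xi$ attaches $x_i$ to its $i$th observation, runs $W$ to obtain $h$, and outputs $h(x_0,\cdot)$. By independence, $\mathrm{cov}_I(h)=\mathbf E_{x_0}[\mathrm{cov}_B(h(x_0,\cdot))]$. Jensen's inequality gives

$$\mathbf E_\xi[\mathrm{gain}(U_\xi,B)]\ge\mathrm{gain}(W,I).\tag{6}$$

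*The detector $V$.* We first define a test $R$ on $M$ observations. It runs $W$ on the first $m$ to obtain $h$. From the remaining four, $(w_1,y_1),\dots,(w_4,y_4)$, it computes

$$\kappa=h(w_1)(y_1-y_2)\,h(w_3)(y_3-y_4)\in\{-1,0,1\},\tag{7}$$

and it outputs 1 with probability $(1+\kappa)/2$ and 0 otherwise. When all observations come from one distribution, $\mathbf E[\kappa]$ is the gain of $W$ on that distribution.

The string $\zeta$ holds, for each $j\le M$, independent draws $(z_j^+,y_j^+)$ from $B^+$ and $(z_j^-,y_j^-)$ from $B^-$. With these and its own observations of $A$, the detector $V_\zeta$ can fill position $j$ of the test with a draw from either $J$ or $I$. It picks $i\in\{1,\dots,M\}$ uniformly. It fills the positions before $i$ from $J$ and those after $i$ from $I$, and it draws and fixes the coins of $R$. Let $u^\pm(x)$ be the output of $R$ when position $i$ holds $((x,z_i^\pm),y_i^\pm)$. The detector outputs $u^+$ or $1-u^-$ with equal probability.

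Let $(x,\sigma)$ be a fresh signed instance. By (5), the expected covariance of the output is

$$\tfrac12\mathbf E\big[\sigma\,(u^+(x)-u^-(x))\big]=\mathbf E[u^\sigma(x)]-\tfrac12\mathbf E[u^+(x)+u^-(x)].$$

The two terms on the right are the probabilities that $R$ outputs 1 when position $i$ is filled from $J$ and from $I$, respectively. The average over $i$ telescopes to

$$\frac{\mathrm{gain}(W,J)-\mathrm{gain}(W,I)}{2M}.\tag{8}$$

If $\mathrm{gain}(W,I)\ge g/2$, then (6) gives (4). Otherwise (8) exceeds $g/(4M)$, and Jensen's inequality gives $\mathbf E_\zeta[\mathrm{gain}(V_\zeta,A)]\ge g^*$. □

### 4.2. The minimum law

Lemma 4 makes progress on one problem from each pair. We now show that one side can be chosen for all problems at once.

THEOREM 1 *There is an absolute constant $c_0$ such that, in both the prediction and the quadratic setting, for all $n$ and all $0<\epsilon\le1/2$,*

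$$C(\mathcal T\mid\mathcal F;n,\epsilon)\ \le\ \min\{C(\mathrm{ALL}\mid\mathcal F;n,\epsilon),\ C(\mathcal T\mid\mathrm{ALL};n,\epsilon)\}\ \le\ \left(\frac{C(\mathcal T\mid\mathcal F;2n,\epsilon^4/512)}{\epsilon}\right)^{c_0}.$$

**Proof:** The first inequality is immediate. For the second, apply Lemma 4 to a smallest learner, of size $s$.

There are finitely many strings $\xi$, so each $\mathcal F$-problem $B$ defines a finite vector $(\mathrm{gain}(U_\xi,B))_\xi$. Consider the convex hull of these vectors, and the open convex set of vectors with all coordinates below $g^*/2$. These sets either meet or are separated by a hyperplane. As in the minimax theorem, one of the following therefore holds.

1. There is a distribution on $\xi$ under which $\mathbf E_\xi[\mathrm{gain}(U_\xi,B)]\ge g^*/2$ for every $\mathcal F$-problem $B$.
2. There is a finitely supported distribution $\nu$ on $\mathcal F$-problems such that $\mathbf E_{B\sim\nu}[\mathrm{gain}(U_\xi,B)]<g^*/2$ for every $\xi$.

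In the second case, draw $B$ from $\nu$ and then draw $\zeta$ for $B$. This distribution on $\zeta$ does not depend on $A$. Averaging (4) over $\nu$ shows that $\mathbf E_\zeta[\mathrm{gain}(V_\zeta,A)]\ge g^*/2$ for every $\mathcal T$-problem $A$.

In either case, one distribution on auxiliary strings serves all problems of one kind. It may be hard to sample, so we replace it by a short list, following Newman (1991). The gain of a detector is the expectation of the statistic (7) applied to its output. This statistic is determined by the auxiliary string and by a string $\omega$ of $\ell=\mathrm{poly}(s/\epsilon)$ bits, consisting of the detector's observations, its coins, and four more observations.

By Hoeffding's inequality and a union bound, there is a list of $O(\ell/(g^*)^2)$ auxiliary strings with the following property. For *every* $\omega$, the average of the statistic over the list is within $g^*/4$ of its expectation over the auxiliary distribution. We build this list into the detector and let it choose an entry at random.

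The resulting detector has size $\mathrm{poly}(s/\epsilon)$. Its gain is at least $g^*/4$ on all $\mathcal F$-problems in the first case, and on all $\mathcal T$-problems in the second.

In the second case, Lemma 3(b) with $\mathcal G=\mathcal T_n$ gives an agnostic learner. In the first case, let $B$ be governed by any $f\in\mathcal F_n$. Every $B|c$ that is live for $\{f\}$ is an $\mathcal F$-problem. So the learner of Lemma 3(b), which does not depend on $f$, comes within $\epsilon$ of the loss of $f$. That loss is Bayes optimal. □

Which term attains the minimum may vary with $n$ and $\epsilon$. The ambiguity disappears when $\mathcal F$ is hard at all large lengths.

COROLLARY 1 *Suppose $C(\mathrm{ALL}\mid\mathcal F;n,1/n)=n^{\omega(1)}$. Then $\mathcal T$ has learners of size $\mathrm{poly}(n/\epsilon)$ assuming $\mathcal F$ if and only if it has agnostic learners of size $\mathrm{poly}(n/\epsilon)$.*

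**Proof:** Given learners of the first kind, Theorem 1 shows that $C(\mathcal T\mid\mathrm{ALL};N,1/N)$ is polynomial in $N$. For general $n$ and $\epsilon$, pad the instances with zeros, doubling their length until it is at least $1/\epsilon$. The converse is immediate. □

The second inequality of Theorem 1 also accommodates membership queries, in the prediction setting, when the members of $\mathcal F_n$ have circuits of size $\mathrm{poly}(n)$. Suppose the given learner makes queries. The detector $U$ forwards a query $(x,z)$ to $f(z)$, and $V$ answers it from a circuit for $f$ included in $\zeta$. The hybrid argument is unchanged, since $I$ and $J$ have the same target. In the union bound for $U$, we include a circuit for $f$ in $\omega$. Thus, at polynomial cost, either $\mathcal F$ is learnable with queries or $\mathcal T$ is agnostically learnable *without* them. This complements Feldman's (2009) theorem that queries do not help in distribution-free learning when nothing is assumed about the target.

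The freedom of the instance distribution is essential to these results. Under the uniform distribution, the Fourier coefficients of a monotone boolean $f$ satisfy $|\hat f(S)|\le|\hat f(\{i\})|$ for $i\in S$. So the best parity or negated parity for a monotone target is a literal or a constant, and is easy to find. Yet monotone functions are not efficiently learnable, and agnostic learning of parities includes the noisy parity problem.

### 4.3. Uniform algorithms

The lists used in Theorem 1 may be hard to construct. For boolean classes there is an exact characterization that does not need them.

THEOREM 2 *In the prediction setting, $\mathcal T$ is efficiently learnable assuming $\mathcal F$ if and only if the following task can be solved efficiently. Given observations from an arbitrary $A$, and from a $B$ governed by a member of $\mathcal F_n$, output $h_A$ and $h_B$ such that, with probability at least $2/3$, either $h_A$ has loss at most $opt(\mathcal T)+\epsilon$ on $A$, or $h_B$ has loss at most $\epsilon$ on $B$.*

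**Proof:** Given an algorithm for the task, run it several times with $A=B$ and accuracy $\epsilon/2$, and keep the hypothesis that does best on a test sample.

For the converse, note that the detectors of Lemma 4 are constructed uniformly, and that $\xi$ can be sampled from observations of $A$. Since $f$ is boolean, $\zeta$ can likewise be sampled from observations of $B$. Indeed, draw two observations and sort them by label, breaking ties at random. The higher one has density $2\,\mathbf E_{z'}[(1+f(z)-f(z'))/2]=1+f(z)-\mu$, so its distribution is $B^+$. Similarly, the lower one has distribution $B^-$.

Run the splitting procedure on $A$ and on $B$ in step. In each round, the detector for $A$ picks a cell $c'$ of the current partition for $B$, by drawing one observation from $B$. It then draws more observations, uses those in $c'$ to sample $\zeta$ for $B|c'$, and runs $V_\zeta$. If too few fall in $c'$, it outputs a constant. By (3), polynomially many draws make the probability of this at most $\tau$. The detector for $B$ is defined symmetrically, using $U_\xi$. The circuits that these detectors output have size $\mathrm{poly}(n/\epsilon)$ regardless of the round.

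Stop both procedures at the same random round. Let $\lambda_A$ and $\lambda_B$ be the total probabilities of the cells that are live for $\mathcal T_n$ and for $\{f\}$, respectively. Adding the two bounds from Lemma 2, allowing for the failed draws, and applying (4) to every pair of live cells, we obtain
$$g^*\,\mathbf E[\lambda_A\lambda_B]\le2\tau+2\tau/16\le3\tau.$$
Take $1/\tau=\lceil120/(g^*\epsilon^2)\rceil$. With probability at least $0.9$ we have $\lambda_A\lambda_B\le\epsilon^2/4$, so one factor is at most $\epsilon/2$. Applying the estimation step of Lemma 3(a) to both partitions completes the proof. □

Call $\mathcal F$ *hard on average* if a polynomial-time algorithm generates a random sampling circuit for a distribution governed by a member of $\mathcal F_n$, such that every polynomial-size family of learners attains loss at most $1/4$ with probability at most $1/2$, for all large $n$.

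COROLLARY 2 *In the prediction setting, if $\mathcal F$ is hard on average, then $\mathcal T$ is efficiently learnable assuming $\mathcal F$ if and only if it is efficiently agnostically learnable.*

**Proof:** By padding, we may assume that $n$ is large and $\epsilon=1/n$. Given $A$, generate a hard $B$ and apply Theorem 2. For all large $n$ and every $A$, the hypothesis $h_B$ succeeds with probability at most $1/2$, since otherwise fixing the observations of $A$ would give circuits that contradict the hardness. So $h_A$ succeeds with probability at least $1/6$. Repeat and test. □

For example, suppose there are one-way functions secure against circuits. Then circuits of size $n$ contain pseudorandom functions (Goldreich, Goldwasser & Micali, 1986; Håstad, Impagliazzo, Levin & Luby, 1999), and so are hard on average. The belief that the target has a succinct explanation then makes no additional class $\mathcal T$ efficiently learnable.

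## 5. A middle ground with hidden variables

One natural case lies outside Theorem 1: probabilistic targets under the prediction loss. Here the proof of Lemma 1 breaks down, because balancing the labels changes the target. This is the case considered in the hidden-variable model of Kearns, Schapire and Sellie, and we now show that it behaves differently.

Let $\mathcal N_\eta$ be the class of p-concepts $p$ for which there is a disjunction $D$ of literals with $p(x)=0$ when $D(x)=0$, and $p(x)\ge1-\eta$ when $D(x)=1$. Let $\mathcal H_\eta\subseteq\mathcal N_\eta$ consist of the p-concepts induced by formulas
$$u_1\ell_1\vee u_2\ell_2\vee\cdots,$$
where the $\ell_i$ are visible literals and the $u_i$ are hidden variables with $\Pr[u_i=0]\le\eta$. The hidden variables are independent of the visible ones, but may depend on each other. Let $\mathrm{CONJ}_k$ be the class of conjunctions of at most $k$ literals. We use the prediction loss throughout this section.

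### 5.1. An algorithm for conjunctions assuming noisy disjunctions

THEOREM 3 *Let $2\le k\le n$ and $0<\eta\le1/3$, and let $d=\lceil\sqrt{(k-1)\eta/(1-2\eta)}\,\rceil$. Then $\mathrm{CONJ}_k$ is learnable assuming $\mathcal N_\eta$ in time $n^{O(d)}\,\mathrm{poly}(1/\epsilon)$. In particular, it is efficiently learnable when $\eta=O(1/k)$.*

For comparison, the agnostic algorithm of Diakonikolas, Kane and Ren (2025) for general conjunctions takes time $2^{\tilde O(n^{1/3})}$ at constant accuracy.

**Proof:** We use the Chebyshev polynomial $T_d$, as in the approximate inclusion-exclusion of Linial and Nisan (1990). Let $\Theta=T_d(\frac{k+1}{k-1})$. Since $T_d$ is convex on $[1,\infty)$ and $T_d'(1)=d^2$, we have $\Theta\ge1+2d^2/(k-1)$. Put
$$q(j)=\frac{\Theta-T_d\big(\frac{k+1-2j}{k-1}\big)}{\Theta-1},\qquad\rho=1+\frac{k-1}{d^2}.$$
Then $q(0)=0$, and $1\le q(j)\le\rho$ for $1\le j\le k$. Also $d\le k$, $\rho\le k$ and $(\rho+1)\eta\le1$.

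For $t\in\mathrm{CONJ}_k$, let $j(x)$ count the literals of $t$ that $x$ falsifies, and let $\Phi(x)=q(j(x))$. Thus $\Phi=0$ where $t=1$, and $1\le\Phi\le\rho$ where $t=0$. Newton's formula gives
$$\Phi(x)=\sum_{i=1}^d\Delta^iq(0)\binom{j(x)}i,\qquad|\Delta^iq(0)|\le2^ik.$$
Each $\binom{j(x)}i$ is a sum of at most $k^i$ conjunctions of $i$ literals. So $\Phi$ is a linear combination of members of $\mathrm{CONJ}_d$ with total absolute weight at most $\Lambda=n(2n+1)^d$.

Consider any cell, and condition all probabilities on it. Let $\mu$ be its mean label, and let $\theta$ be the largest absolute covariance of a member of $\mathrm{CONJ}_d$. We claim that

$$\min(\mu,1-\mu)-\Pr[t\ne y]\le4\Lambda\sqrt\theta.\tag{9}$$

This is clear if $\mu\le2n\sqrt\theta$, so suppose otherwise. Since $y=1$ implies $D(x)=1$, some literal $\ell$ of $D$ has $\Pr[\ell]\ge\mu/(2n)$. From
$$(1-\eta)\Pr[\ell]\le\mathbf E[\ell y]\le\mu\Pr[\ell]+\theta$$
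we get $1-\mu\le\eta+2n\theta/\mu\le\eta+\sqrt\theta$. Therefore

$$\begin{aligned}
(1-\mu)-\Pr[t\ne y]&=\Pr[t=0,y=0]-\Pr[t=0,y=1]\\
&\le\mathbf E[\Phi(1-y)]-\mathbf E[\Phi y]/\rho\\
&\le\frac{\mathbf E[\Phi]}\rho\big((\rho+1)(1-\mu)-1\big)+2\Lambda\theta\\
&\le(\rho+1)\sqrt\theta+2\Lambda\theta,
\end{aligned}$$

which proves (9).

Now run the splitting procedure with the detector that outputs a uniformly random member of $\mathrm{CONJ}_d$. There are at most $\Lambda$ of these, so its gain on a cell $c$ is at least $\theta_c^2/\Lambda$. Lemma 2 and Jensen's inequality give
$$\mathbf E\Big[\sum_c\Pr[c]\sqrt{\theta_c}\Big]\le(\Lambda\tau)^{1/4}.$$
Take $1/\tau=\lceil\Lambda(80\Lambda/\epsilon)^4\rceil$. By (9) and Markov's inequality, with probability at least $0.9$ the best function constant on cells has loss at most $opt(\mathrm{CONJ}_k)+\epsilon/2$. We estimate this function as in Lemma 3(a), at a further cost of $\epsilon/4$. □

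### 5.2. Why neither extreme explains the algorithm

We use the following assumption on Goldreich's (2000) generator. For $s\in\{0,1\}^N$ and a tuple $e$ of distinct indices, let $s_e$ be the corresponding tuple of bits.

*Assumption.* For every constant $c$ there is a predicate $P(a_1,\dots,a_r)=a_1\oplus P'(a_2,\dots,a_r)$ with the following property. For uniform $s$ and independent uniform $r$-tuples $e$, no polynomial-size circuit family distinguishes $N^c$ pairs $(e,P(s_e))$ from $N^c$ pairs $(e,\text{random bit})$ with advantage greater than $1/3$ for all large $N$.

This is the assumption of Daniely and Vardi (2021), stated for circuits and for predicates with an exclusive-or input. The standard XOR-MAJ candidate has this form. Daniely and Vardi already show that agnostic learning of conjunctions is hard, and we adapt their encoding of tuples. What we need in addition is a hard distribution governed by a member of $\mathcal H_\eta$.[2]

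THEOREM 4 *Under the assumption,*
$$\min\{C(\mathrm{ALL}\mid\mathcal H_{1/(n+1)};n,n^{-3}),\ C(\mathrm{CONJ}_n\mid\mathrm{ALL};n,n^{-3})\}$$
*is not bounded by a polynomial in $n$.*

**Proof:** Suppose it is. Let $n=N^4$. Choose $c$ so that $N^c$ is, for large $N$, at least ten times the sum of this polynomial and $n^7$. Let $P$ be the corresponding predicate, and put $K=r+1$, $\beta=1-P(0^r)$ and $\pi=n^{-2}$.

We generate labeled $K$-tuples as follows. With probability $\pi$, output a uniform $K$-tuple with label 0. Otherwise, take the next given pair whose bit is $\beta$, append a uniform new index to its tuple, shuffle the $K$ indices, and output the result with label 1. If the given bits are random, the tuple is independent of the label, and every hypothesis has loss at least $\pi$.

Suppose instead that the bits come from $s$. With probability $1-o(1)$, between 40 and 60 percent of the bits of $s$ are ones, and we fix such an $s$. Then $\vartheta=\Pr_e[P(s_e)=\beta]\ge1/3$ for large $N$.

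For $a\in\{0,1\}^K$, let $w(a)$ be the fraction of the $K!$ orderings of $a$ whose first $r$ entries have $P$-value $\beta$. The tuples labeled 1 have density $w(s_e)/\vartheta$ relative to uniform. Hence the probability of label 0 given $e$ is $\varphi(s_e)$, where
$$\varphi(a)=\frac{\pi}{\pi+(1-\pi)w(a)/\vartheta}.$$

We have $w(0^K)=0$. If $a$ is not constant, order it with different bits first and last. Exchanging these two bits changes the value of $P$, so $w(a)>0$. Thus $E=\{a:w(a)=0\}$ is either $\{0^K\}$ or $\{0^K,1^K\}$. On $E$ we have $\varphi=1$. Off $E$ we have $w\ge1/K!$, so for large $N$,
$$\sum_{a\notin E}\varphi(a)\le2^{K+1}K!\,\pi\le\frac1{n+1}.\tag{10}$$

We next realize these label probabilities with hidden variables. Encode $e$ by $K^3N^3\le n$ visible variables, where $x[i,j,l,v,v',v'']=1$ exactly when $(e_i,e_j,e_l)=(v,v',v'')$. The unused variables are zero. If $E=\{0^K\}$, call a pair of bits a *witness* when its first bit is 1. If $E=\{0^K,1^K\}$, call it a witness when its bits differ. In both cases, $a\notin E$ exactly when some $(a_i,a_j)$ is a witness.

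The formula has one term for each visible variable such that $(s_v,s_{v'})$ is a witness. To set the hidden variables, draw $a^*$, equal to $a$ with probability $\varphi(a)$ for each $a\notin E$, and equal to a symbol $\bot$ otherwise. The hidden variable attached to $x[i,j,l,v,v',v'']$ is 0 exactly when $a^*\ne\bot$ and $a^*_l=s_{v''}$. By (10), this has probability at most $1/(n+1)$.

If $s_e\in E$, no visible variable of the formula is true, and the formula is false. If $s_e\notin E$, its true visible variables include every value of $l$, so the formula is false exactly when $a^*=s_e$. In both cases it is false with probability $\varphi(s_e)$. Our distribution is therefore governed by a member of $\mathcal H_{1/(n+1)}$.

The disjunction $D$ of the formula's visible variables predicts 0 exactly when $s_e\in E$. A uniform tuple has $s_e=0^K$ with probability at least $3^{-K}$ for large $N$, so the loss of $D$ is at most $\pi(1-3^{-K})$.

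Run whichever of the two learners is smaller. If it is the agnostic learner, complement the labels and its hypothesis, noting that the complement of $D$ is a conjunction. With probability at least $2/3$ we obtain loss at most $\pi(1-3^{-K})+n^{-3}$.

Estimate this loss on $n^7$ further observations, and accept if the estimate is below $\pi-n^{-3}$. With probability $1-o(1)$, the supply of pairs suffices and the estimate is correct to within $n^{-3}$. Since $K$ is constant, we accept the generator's output with probability at least $2/3-o(1)$, and random bits with probability $o(1)$. This contradicts the assumption. □

For each $k$, the classes $\mathrm{CONJ}_k$ and $\mathcal H_{1/(k+1)}$ admit irrelevant variables. Theorem 3, with $d=1$, learns the first assuming the second in time bounded by a polynomial that does not depend on $k$. By Theorem 4, at $n=k$ no polynomial bounds the cheaper of the two extreme problems. So, under the assumption, no constant $c_0$ makes Theorem 1 true for probabilistic targets under the prediction loss.

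## 6. Open Problems

The main remaining problem is to characterize the pairs of classes that are learnable in the setting of Section 5. Theorem 3 trades the noise rate of the target against a multiplicative approximation of the touchstone. Is every middle ground of this kind? Even for conjunctions, we do not know the largest $\eta$ that permits an efficient algorithm.

Theorem 1 uses non-uniform learners, and Corollary 2 dispenses with them only when hard problems for $\mathcal F$ can be generated. It would be useful to know for which classes worst-case hardness is enough.

Finally, the example of monotone targets shows that assumptions on the target and on the distribution can be worth more together than apart. We know of no general account of when this happens.

## Notes

1. Real-valued hypotheses output binary fractions, and a malformed output is read as the constant 0. We ignore the exponentially small errors incurred in simulating other random choices by fair coins.
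2. The members of $\mathcal H_\eta$ are coverage functions of the literals. Feldman and Kothari (2014) give evidence that general coverage functions are hard to learn, by a reduction from disjoint DNF.
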